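\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Eg}{\mathsf E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1:}\ }
\newcommand{\pitem}[1]{\par\noindent#1\ }

\title{\bf Dual Control for Adaptive LQR up to a Vanishing Total Cost:\\ Probing and Gain Updates under a Smooth Prior}
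\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive linear quadratic regulator has to control a plant and learn it with the same inputs.
KL-regularized policy iteration (KLPI)~\cite{bhole} proposes a probing covariance for this task, and leaves open when that choice helps and what regret can be reached.
The natural benchmark is Feldbaum's dual controller, which minimizes the expected total cost under a prior on the plant.
We solve this problem up to a total cost that vanishes as the horizon $T$ grows.
The plant has any number of states and inputs, and both of its matrices are unknown.
We assume a known horizon, Gaussian noise of known covariance, and a smooth prior that vanishes rapidly at the boundary of its compact support.
On this support, a known gain is stabilizing and the state matrix is nonzero.
We prove that the least expected regret is $c_1\sqrt T+c_0+o(1)$ with explicit constants, so it contains no logarithmic term.
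We give an explicit controller whose expected cost, summed over all $T$ samples, exceeds the optimum by $o(1)$.
It probes with the covariance shape of KLPI and then takes over-relaxed steps from the average of its past gains.
A version that does not use the prior loses only a constant, which we compute.
Conversely, the total excitation of every controller within a constant of the optimum asymptotically has KLPI's shape.
\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) of a known plant is computed from a Riccati equation.
If the matrices $(A,B)$ are unknown, each input has two effects: it incurs a cost, and it determines what the next measurement reveals.
Feldbaum~\cite{feldbaum} called the controller that balances these effects optimally, on average over a prior, the dual controller.
The state of its Bellman equation contains the whole posterior, so practical methods replace it by approximations~\cite{mesbah}.

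A common approximation adds a probing perturbation to a gain computed from an estimated plant.
Bhole et al.~\cite{bhole} obtain both the gain update and the probing from one KL-regularized policy improvement.
On a known plant, the probing covariance of their KL-regularized policy iteration (KLPI) approaches a multiple of $S^{-1}$, where $S$ is the input Hessian of the optimal gain.
They split the regret into a probing cost and a gain-error cost, and they ask when a probing shape helps and what regret is attainable.
Behind these questions lies a more basic one: how much does a simple scheme lose against the dual controller, and what does the dual controller do differently?
A regret rate cannot answer it, because two controllers with the same rate, and even the same leading constant, can differ in cost by an unbounded amount.

This paper answers the question for long horizons, with an error that tends to zero in the \emph{total} cost.
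We fit a linear-Gaussian policy to the whole record of states and inputs, and call it the empirical policy.
Up to small terms, the regret of any near-optimal controller is $T$ times the excess average cost of this one policy.
Its covariance counts injected probing and variation of the gain alike, and it measures the information about $B$.
Dual control thus becomes the problem of steering the empirical policy to a target.
To leading order, the target is the policy to which KLPI converges, with a regularization weight of order $T^{-1/2}$.
Steering produces new information and so moves the target, but this remaining problem has a closed-form solution.

\runin{Related work}
The optimal regret of adaptive LQR has order $\sqrt T$, up to logarithmic factors~\cite{simchowitz,jedra,ziemann}.
It is logarithmic when $B$ is known~\cite{cassel,jedra}, and Liu~\cite{liu} characterizes the boundary between the two rates for structured plants.
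The directions in which closed-loop data are uninformative were studied by Polderman~\cite{polderman}, and the derivative~\eqref{eq:dK} of the optimal gain along them is from~\cite{simchowitz}.
Wang and Janson~\cite{wang} find the first-order asymptotics of one certainty-equivalent algorithm.
Colin et al.~\cite{colin} show in an approximate model of the regret that excitation is best applied at the start.
Closest to our question, Gradina~\cite{gradina} obtains the sharp leading constant and the Bayes-optimal probing in a scalar decision problem without state dynamics.
Only injected probes are informative in that model, and a cap on their variance adds a logarithmic term to the regret.
We know of no earlier result that determines the optimal cost of the LQR with unknown $(A,B)$ to within a bounded error.
Two ideas that we use come from other fields.
Dynamic pricing measures information by the spread of past actions around their mean~\cite{keskin}, and sequential estimation compares stopping rules with the Bayes rule through second-order expansions of the posterior risk~\cite{woodroofe}.

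\runin{Contributions}
All results assume a known horizon, Gaussian noise of known covariance, and Assumption~\ref{ass}: a smooth compactly supported prior, a known stabilizing gain, and $A\ne0$.
(i) We determine the optimal expected regret up to $o(1)$ (Theorem~\ref{thm}(a)).
(ii) We give an explicit controller that attains it, and a prior-free version whose loss converges to an explicit constant (Theorem~\ref{thm}(b) and~(c)).
(iii) We show that every controller with a bounded loss has KLPI's shape in its empirical policy, and completes its probing early (Corollary~\ref{cor}).

\runin{Organization}
Section~\ref{sec:setting} states the problem.
Section~\ref{sec:emp} analyses the empirical policy, Section~\ref{sec:alg} presents the controller, and Section~\ref{sec:main} gives the main theorem.
Section~\ref{sec:concl} concludes, and the appendices contain the proofs.

\runin{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the Loewner order, and we set $\eps:=T^{-1/4}$ and $\sigma_t:=T/t$.
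An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(T^{-j})$ for every $j$.
Following~\cite{erdos}, $\xi\prec\zeta$ or $\xi=\Op(\zeta)$ means that $\|\xi\|\le T^\delta\zeta$ w.o.p.\ for every $\delta>0$, uniformly in the time indices.
Such a statement holds on an event if it holds after multiplying $\xi$ by the indicator of that event.
The letter $\ell$ denotes a power of $\log T$ that may change from line to line.

\section{The dual control problem for LQR}\label{sec:setting}

This section defines the problem and the quantities in which its solution is expressed.

\runin{Plant and cost}
The plant is
\begin{equation}\label{eq:plant}
X_{t+1}=AX_t+BU_t+W_t=\Theta Z_t+W_t,\qquad X_0=0,
\end{equation}
with $X_t\in\mathbb R^n$, $U_t\in\mathbb R^m$, $\Theta:=[B\ A]$, $Z_t:=[U_t;X_t]$ and independent $W_t\sim\Nor(0,I)$.
A known positive definite noise covariance reduces to this case by a change of state coordinates.
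The stage cost is $c(x,u):=x^\top Qx+u^\top Ru$, with known positive definite $Q$ and $R$.
A controller draws $U_t$ from a distribution that may depend on $T$ and on the data $\cI_t:=(X_0,U_0,\dots,X_t)$.

\runin{Matrices of a gain}
For a gain $K$ such that $A_K:=A+BK$ is Schur, let
\begin{gather*}
P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=I+A_K\Sigma_KA_K^\top,\qquad C(K):=\Tr P_K,\\
S_K:=R+B^\top P_KB,\qquad E_K:=RK+B^\top P_KA_K .
\end{gather*}
As in~\cite{bhole}, $S_K$ is the input Hessian and $E_K$ the slope.
We write $P,\Sigma,S,C^\star$ and $L:=A+BK^\star$ for the objects of the optimal gain $K^\star$.
By the implicit function theorem, they are smooth functions of $\Theta$ on the open set of stabilizable plants.
We use the standard facts~\cite{fazel,bhole} that $E_{K^\star}=0$, that $\nabla C(K)=2E_K\Sigma_K$, and that $D_K:=P_K-P$ satisfies
\begin{equation}\label{eq:gap}
D_K-A_K^\top D_KA_K=(K-K^\star)^\top S(K-K^\star),\qquad
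C(K)-C^\star=\Tr\big((K-K^\star)^\top S(K-K^\star)\Sigma_K\big).
\end{equation}
In particular, $P_K$ and $S_K$ have zero derivative in $K$ at $K^\star$.
We measure gains by $\ip{k}{k'}:=\Tr(k^\top Sk'\Sigma)$ and $|k|^2:=\ip kk$.

\begin{assumption}[Prior]\label{ass}
The plant $\Theta$ is drawn, independently of the noise, from a compactly supported density $p$ on $\mathbb R^{n\times(m+n)}$ such that $p^{1/j}$ is of class $C^3$ for every integer $j\ge1$.
A known gain $K_0$ stabilizes every plant in the support, and $A\neq0$ on the support.
\end{assumption}

For example, $p$ may be proportional to $\exp(-1/(\rho^2-\|\Theta-\Theta_0\|_F^2))$ on a ball of radius $\rho$, times any positive smooth function.
The support is fixed and does not shrink with $T$.

\runin{Regret}
Let $\mathcal C_T(\Theta)$ be the least expected cost over $T$ samples when $\Theta$ is known.
With $\EE$ averaging over the prior, the noise and the controller, we define
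\[
\Reg_T:=\EE\Big[\sum_{t<T}c(X_t,U_t)-\mathcal C_T(\Theta)\Big],\qquad \Reg_T^\star:=\inf\Reg_T .
\]
The infimum is over all controllers, and finding it is the dual control problem.

\runin{Hidden directions}
For $\beta\in\mathbb R^{n\times m}$, the plants $\Theta_x:=\Theta+x\beta[I\ \ {-K^\star}]$ share one closed loop under $K^\star$.
The slope of $K^\star$ on $\Theta_x$ is exactly $x\beta^\top PL$, and therefore
\begin{equation}\label{eq:dK}
\tfrac{d}{dx}K^\star(\Theta_x)\big|_{x=0}=-S^{-1}\beta^\top PL .
\end{equation}
We define the sensitivity $b$ and the target excitation $\Lambda^\star$ by
\begin{equation}\label{eq:b}
b:=\Tr(PL\Sigma L^\top P)^{1/2},\qquad \Lambda^\star:=b\sqrt T\,S^{-1}.
\end{equation}
If $L=0$, then $E_{K^\star}=0$ gives $K^\star=0$ and hence $A=0$.
Thus $b$ is positive and smooth near the support of $p$.

\runin{Second-order quantities}
Let $\cD$ be the derivative of $K^\star$ with respect to $A$.
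Let $\beta\in\mathbb R^{n\times m}$ have independent $\Nor(0,S/b)$ rows, let $\upsilon\in\mathbb R^{n\times n}$ have independent $\Nor(0,\Sigma^{-1})$ rows, and write $\Eg$ for the expectation over them.
We define a number $\kappa$ and two $m\times n$ matrices $a$ and $N$ by
\begin{equation}\label{eq:kaN}
\kappa:=\Eg|\cD[\upsilon]|^2,\qquad
a:=\tfrac1b[I\ \ {-K^\star}](\nabla\log p)^\top PL,\qquad
\ip Nz:=\Eg\ip{S^{-1}\beta^\top PL}{\cD[\beta z]}\ \text{ for all }z.
\end{equation}
Here $\kappa/t$ is the cost per sample of the error in the estimated closed loop after $t$ samples, and $a$ is a shift of the gain due to the prior.
The matrix $N$ records that the hidden directions turn when the applied gain changes.
Finally, let
\begin{equation}\label{eq:chi}
\begin{gathered}
\chi:=\frac12\,\Eg\,\frac{d^2}{dx^2}\Big[f_*(x)\frac{p(\Theta_x)}{p(\Theta)}\Big]_{x=0},\\
f_*(x):=\frac{C^\star(\Theta)-C^\star(\Theta_x)}{x^2}+b\Tr\big(S^{-1}(R+(B+x\beta)^\top P(B+x\beta))\big)-2m\,b(\Theta_x).
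\end{gathered}
\end{equation}
The function $f_*$ extends smoothly to $x=0$ by~\eqref{eq:gap}.
Each expectation in~\eqref{eq:kaN} and~\eqref{eq:chi} is that of a polynomial of degree at most four in Gaussian variables.

\section{The empirical policy and its cost}\label{sec:emp}

This section expresses the regret through the empirical policy (Proposition~\ref{prop:split}).
It then computes the posterior mean of that policy's cost (Proposition~\ref{prop:post}) and the change of this cost over a block of samples (Proposition~\ref{prop:block}).
Assumption~\ref{ass} is in force, and the controller is arbitrary.

\runin{The empirical policy}
Regressing the inputs on the states gives
\[
G_t:=\sum_{s<t}X_sX_s^\top,\qquad \bar K_t:=\sum_{s<t}U_sX_s^\top G_t^{-1},\qquad
\Lambda_t:=\sum_{s<t}(U_s-\bar K_tX_s)(U_s-\bar K_tX_s)^\top ,
\]
where $G_t$ is almost surely invertible for $t>n$.
We call $\bar K_t$ the empirical gain, $\Lambda_t$ the excitation, and $\Nor(\bar K_tx,\Lambda_t/T)$ the empirical policy.
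By~\cite[Proposition~2]{bhole}, $T$ times its excess average cost is
\begin{equation}\label{eq:Y}
Y_t:=T\big(C(\bar K_t)-C^\star\big)+\Tr(S_{\bar K_t}\Lambda_t),
\end{equation}
with $Y_t:=\infty$ if $\bar K_t$ is not stabilizing.
We also use
\[
\cR_t:=\sum_{s<t}(U_s-K^\star X_s)^\top S(U_s-K^\star X_s),\qquad
M_t:=\sum_{s<t}\big(W_sW_s^\top-I+\Theta Z_sW_s^\top+W_sZ_s^\top\Theta^\top\big).
\]
Up to effects at the end of the horizon, $\EE\cR_T$ is the regret (Lemma~\ref{lem:end}).

\begin{proposition}[Cost split]\label{prop:split}
If $\bar K_T$ is stabilizing, then $\cR_T=Y_T+\Tr\big(D_{\bar K_T}(M_T-X_TX_T^\top)\big)$.
\end{proposition}
\begin{proof}
The regression residuals are orthogonal to the states.
This and the sum of the outer products of~\eqref{eq:plant} give
\begin{align}
\cR_t&=\Tr(S\Lambda_t)+\Tr\big((\bar K_t-K^\star)^\top S(\bar K_t-K^\star)G_t\big),\label{eq:pyth}\\
G_t+X_tX_t^\top&=A_{\bar K_t}G_tA_{\bar K_t}^\top+B\Lambda_tB^\top+tI+M_t.\label{eq:lyap}
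\end{align}
Insert the first identity of~\eqref{eq:gap} into~\eqref{eq:pyth} and use~\eqref{eq:lyap}.
\end{proof}

\runin{The posterior cost}
Let $V_t:=\sum_{s<t}Z_sZ_s^\top$, let $\hat\Theta_t$ be the least-squares estimate of $\Theta$, and put $\hat K_t:=K^\star(\hat\Theta_t)$ and $\hat\Lambda_t:=\Lambda^\star(\hat\Theta_t)$.
With $b$, $S$ and $|\cdot|$ evaluated at $\hat\Theta_t$, define
\[
k_t:=\sqrt T(\bar K_t-\hat K_t),\qquad
\varrho_t:=\sqrt T\sum_{i=1}^m\frac{(\mu_i-b)^2}{\mu_i},\qquad r_t:=1+|k_t|+\sqrt{\varrho_t},
\]
where $\mu_i$ are the eigenvalues of $S\Lambda_t/\sqrt T$.
The mismatch $\varrho_t$ vanishes exactly when $\Lambda_t=\hat\Lambda_t$.
We call an event determined by $\cI_t$ \emph{regular} if $Y_t\prec\sqrt T$ and $\Lambda_t^{-1}\prec T^{-1/2}$ on it.
In conditional expectations on a regular event, we discard the negligible part $\{Y_t>T^{0.51}\}$.

\begin{proposition}[Posterior cost]\label{prop:post}
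There are a smooth matrix function $D_0(\Theta)$ and a function $\chi_1(\Theta)$, affine in $\nabla\log p$ with smooth coefficients, with the following property.
Let
\[
\Gamma_t:=\sqrt T\,E_{\bar K_t}\Sigma_{\bar K_t},\qquad h_t:=\sqrt T\ip N{\bar K_t-K^\star}-\chi_1 .
\]
If $t\le T$ and $\sigma_t\prec1$, then on a regular event, with the right sides evaluated at $\hat\Theta_t$:
\pitem{(a)} $\EE[Y_t-2mb\sqrt T\mid\cI_t]=|k_t|^2+2\ip{k_t}{a+N}+\varrho_t+\chi+\sigma_t\kappa+\Op(\eps r_t^2)$;
\pitem{(b)} $\EE[\Gamma_t\mid\cI_t]=S(k_t+a)\Sigma+\Op(\eps r_t)$ and $\EE[h_t\mid\cI_t]=\ip N{k_t}+\Op(\eps r_t)$;
\pitem{(c)} $\EE[\Tr((D_{\bar K_t}-D_0/\sqrt T)M_t)\mid\cI_t]=\Op(\eps r_t)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:emp}.\end{proof}

\runin{A potential}
A controller cannot simply minimize the right side of (a), because moving $\bar K_t$ also moves $\hat K_t$.
To account for this, we introduce
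\begin{equation}\label{eq:Phi}
\Phi_t:=Y_t-2mb\sqrt T-\chi-\sigma_t\kappa+2(\sigma_t-1)h_t+|a+\sigma_tN|^2,\qquad F_t:=\min\{\Phi_t,T^{0.51}\},
\end{equation}
evaluated at the true plant, and $\bar F_t:=\EE[F_t\mid\cI_t]$.
Under the conditions of Proposition~\ref{prop:post}, completing the square gives
\begin{equation}\label{eq:square}
\bar F_t=|y_t|^2+\varrho_t+\Op\big(\eps(1+|y_t|^2+\varrho_t)\big),\qquad y_t:=k_t+a(\hat\Theta_t)+\sigma_tN(\hat\Theta_t).
\end{equation}
For a block of samples $[t,t')$ with $t'\le T$, we write
\[
\sigma:=\sigma_t,\qquad\sigma':=\sigma_{t'},\qquad d:=\sigma-\sigma',\qquad\Delta:=\sqrt T(\bar K_{t'}-\bar K_t).
\]

\begin{proposition}[One block]\label{prop:block}
Let $\sigma\prec1$ and $1/d\prec1$.
Then w.o.p.\ on $\{Y_{t'}\le2T^{0.51}\}$,
\begin{equation}\label{eq:block}
\begin{aligned}
\Phi_{t'}-\Phi_t\ge{}&\tfrac{1-d}d|\Delta|^2+2\Tr(\Delta^\top\Gamma_{t'})+2(\sigma-1)\ip N\Delta-2dh_{t'}\\
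&+d\big(\kappa-2\ip aN-(\sigma+\sigma')|N|^2\big)+O\big(T^{-1/5}(1+|\Delta|^2)\big).
\end{aligned}
\end{equation}
Equality holds if the block uses one gain and no probing.
\end{proposition}
\begin{proof}See Appendix~\ref{app:emp}.\end{proof}

\section{Probing and over-relaxed gain updates}\label{sec:alg}

This section presents the controller.
It first brings the excitation to its target and then steers the empirical gain.

\runin{The schedule}
Let $\nu:=\lceil\log\log T\rceil$, $t_1:=\lceil T^{1/3}\rceil$ and $t_2:=\lceil T^{3/5}\rceil$.
The grid $t_3<t_4<\dots<T$ consists of those numbers $\lceil T(1+1/\nu)^{-i}\rceil$, $i\ge0$, that are at least $T^{4/5}$.
Consecutive grid times satisfy $d=(1+o(1))\sigma'/\nu$.

\begin{algorithm}[h]
\caption{Probing and steering over $T$ samples, with parameter $\iota\in\{0,1\}$}\label{alg}
\begin{algorithmic}[1]
\State on $[0,t_1)$, apply the policy $\Nor(K_0x,I)$
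\State on $[t_1,t_2)$, apply $\Nor\big(\hat K_{t_1}x,\ (1-T^{-1/10})\hat\Lambda_{t_1}/(t_2-t_1)\big)$ \Comment{probing with KLPI's shape}
\State $\Psi\gets\big(\hat\Lambda_{t_2}-\sum_{s<t_2}(U_s-\hat K_{t_2}X_s)(U_s-\hat K_{t_2}X_s)^\top\big)/(t_3-t_2)$
\State on $[t_2,t_3)$, apply $\Nor(\hat K_{t_2}x,\Psi)$ \Comment{remaining excitation}
\For{consecutive grid times $t<t'$}
\State $v\gets k_t+\iota\big(a(\hat\Theta_t)+(\sigma'-1)N(\hat\Theta_t)\big)$
\State on $[t,t')$, apply the gain $\bar K_t-\frac{\sigma}{1+d}\,v/\sqrt T$ without probing \Comment{steering}
\EndFor
\end{algorithmic}
\end{algorithm}

\runin{The complete controller}
For the horizon $T$, the controller $\pi^\iota$ runs Algorithm~\ref{alg} with $T-\lceil\log^2T\rceil$ in place of $T$.
On the remaining samples it applies the finite-horizon optimal gains of its last estimate.
As a safeguard, it switches permanently to $U_t=K_0X_t$ if a policy is undefined or if $\|U_t-K_0X_t\|$ would exceed $T$.
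The controller $\pi^0$ does not use the prior.

\runin{Relation to KLPI}
On a known plant, tempered KLPI with a constant weight converges to $\Nor(K^\star x,\frac\vartheta2S^{-1})$, where $\vartheta$ is its effective entropy weight~\cite[Theorem~1]{bhole}.
Line~2 applies such a policy for the estimated plant, and the target $\Lambda^\star/T$ corresponds to $\vartheta=2b/\sqrt T$.
The gain update departs from KLPI.
For $\iota=0$, line~7 applies $\bar K_t+\omega(\hat K_t-\bar K_t)$ with $\omega:=\sigma/(1+d)\ge1$, and $\omega\approx T/t$ when $t$ is of order $T$.
This gain minimizes
\[
|K-\hat K_t|^2-(1-1/\omega)\,|K-\bar K_t|^2 .
\]
The second term has the form of a KL penalty with the opposite sign.
It rewards distance from the average of the past gains, because that distance is informative about $B$ while samples remain to use the information.

\section{The optimal total cost}\label{sec:main}

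This section states the main result and its consequence for all near-optimal controllers.

\begin{theorem}[Dual control]\label{thm}
Let Assumption~\ref{ass} hold for the plant~\eqref{eq:plant}, and let $T\to\infty$.
\pitem{(a)} The optimal regret is
\begin{equation}\label{eq:main}
\Reg^\star_T=2m\,\EE[b]\,\sqrt T+\EE\big[\chi+2\kappa-|a+N|^2-|N|^2\big]+o(1),
\end{equation}
and these expectations over the prior are finite.
\pitem{(b)} The controller $\pi^1$ satisfies $\Reg_T-\Reg_T^\star\to0$.
\pitem{(c)} The prior-free controller $\pi^0$ satisfies $\Reg_T-\Reg_T^\star\to\EE\big[|a+N|^2+|N|^2\big]$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:low} shows that the right side of~\eqref{eq:main} is a lower bound for every controller.
Appendix~\ref{app:up} computes the regrets of $\pi^1$ and $\pi^0$.
\end{proof}

The error in the estimated closed loop costs about $\kappa/t$ at sample $t$, so one might expect a term of order $\log T$ in~\eqref{eq:main}.
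Proposition~\ref{prop:split} explains its absence.
The gain fluctuations caused by this error are counted in $\Lambda_T$, where they replace probing that would have been paid for anyway.
The two costs in the split of~\cite{bhole} are therefore partly interchangeable.

\begin{corollary}[Necessity of the shape]\label{cor}
Under Assumption~\ref{ass}, consider any controllers with $\Reg_T-\Reg^\star_T=O(1)$.
Fix $s\in(0,1)$ and let $t=\lceil sT\rceil$.
Then $\hat\Theta_t-\Theta\to0$ in probability, and
\[
T^{-1/4}(\Lambda_t-\hat\Lambda_t)\qquad\text{and}\qquad\sqrt T(\bar K_t-\hat K_t)
\]
are bounded in probability.
\end{corollary}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

Hence $\Lambda_t/\sqrt T$ approaches $bS^{-1}$ after any fixed fraction of the horizon.
A controller whose excitation has another limiting shape loses an unbounded amount.

\section{Conclusion}\label{sec:concl}

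Under Assumption~\ref{ass}, we determined the value of the dual control problem for the LQR up to a vanishing total cost, and we gave a controller that attains it.
The solution confirms the probing shape that KL regularization produces and fixes its amount.
Its gain updates move away from the average of the past gains, whereas a KL penalty attracts the gain to its reference.
The results are asymptotic and averaged over the prior.
We give no rate for the term $o(1)$, and the schedule was chosen for the proof and not tuned for short horizons.
The constant term for an unknown noise covariance, or for a prior that does not vanish at its boundary, remains open.

\appendix
\section*{Overview of the Appendices}

Appendix~\ref{app:pre} bounds the prior, the noise and the least-squares statistics, and it treats the end of the horizon.
Appendix~\ref{app:emp} proves Propositions~\ref{prop:post} and~\ref{prop:block}.
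Appendix~\ref{app:low} conditions~\eqref{eq:block} on the data at the end of each block, which gives the lower bound.
Appendix~\ref{app:up} conditions the same relation on the data at the start of each block, which gives the regret of Algorithm~\ref{alg}.

\section{Preliminaries}\label{app:pre}

Throughout, $T$ is large, and $\mathsf c,\mathsf C$ are positive constants that do not depend on $T$ or on the plant in the support.
By compactness, $x^\top Px$ is a common strict Lyapunov function for all gains within a fixed distance of $K^\star$.
We call these gains \emph{near-optimal}.
We use the following consequence of the Cauchy--Schwarz and Markov inequalities without comment.
If an inequality between variables with polynomially bounded second moments holds w.o.p., then up to $O(T^{-10})$ it holds for their expectations, and w.o.p.\ for their conditional expectations.

\begin{lemma}[Prior]\label{lem:prior}
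The derivatives of $\log p$ of orders one to three at $\Theta$ have all moments.
Their suprema over the ball of radius $T^{-1/8}$ around $\Theta$ are $\prec1$.
\end{lemma}
\begin{proof}
Let $q:=p^{1/j}$.
The derivative of order $i\le3$ of $\log p=j\log q$ is $O(q^{-i})$, and $j$ is arbitrary, which gives the moments.
For $0<\delta<1/8$ we have $\PP(q(\Theta)\le T^{-\delta})=O(T^{-j\delta})$.
Off this event, $q\ge T^{-\delta}/2$ on the ball, because $q$ is Lipschitz.
\end{proof}

Thus $a$, $\chi$ and $\chi_1$ have all moments and are $\prec1$.
They change by $\Op(\eps)$ when $\Theta$ changes by $\Op(\eps)$.

\runin{Noise}
We use the following case of~\cite[Theorem~1]{abbasi}.
Let the scalars $\eta_i$ be conditionally standard normal, let the vectors $\zeta_i$ be predictable, and put $\mathsf V_t:=I+\sum_{i<t}\zeta_i\zeta_i^\top$.
Then, with probability at least $1-\delta$ and for all $t$,
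\[
\Big\|\mathsf V_t^{-1/2}\sum_{i<t}\eta_i\zeta_i\Big\|^2\le\log\det\mathsf V_t+2\log(1/\delta).
\]
Take $\delta=e^{-\log^2T}$, and add Gaussian and chi-square tail bounds.
W.o.p., all $\|W_s\|\le\ell$, and for all $s<t\le T$ with $\Tr V_t\le T^2$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{s\le i<t}W_iZ_i^\top(I+V_t-V_s)^{-1/2}\Big\|\le\ell,\qquad \|M_t\|\le\ell\,(t+\Tr V_t)^{1/2}.
\end{equation}
The next two lemmas hold pathwise on this event.

\begin{lemma}[Gram matrix]\label{lem:gram}
Let $K$ be near-optimal, $u_s:=U_s-KX_s$ and $e:=\sum_{s<t}\|u_s\|^2\le t$.
Then $\Tr V_t\le\ell t$, $\|X_t\|^2\le\ell(1+e)$ and $\|G_t-t\Sigma_K\|\le\ell\sqrt{t(1+e)}$.
If $K=\bar K_t$, then $\|G_t-t\Sigma_K\|\le\ell(\sqrt t+e)$.
\end{lemma}
\begin{proof}
The first two bounds follow from the stable recursion $X_{s+1}=A_KX_s+Bu_s+W_s$.
Summing its outer products and using~\eqref{eq:noise} gives
\[
\|G_t-A_KG_tA_K^\top-tI\|\le\ell\Big(\sqrt t+e+\Big\|\sum_{s<t}u_sX_s^\top\Big\|\Big).
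\]
The last norm is at most $\ell\sqrt{te}$, and it is zero for $K=\bar K_t$.
Inverting the Lyapunov operator gives the claims.
\end{proof}

Block inversion gives
\begin{equation}\label{eq:Vinv}
V_t^{-1}=[I\ \ {-\bar K_t}]^\top\Lambda_t^{-1}[I\ \ {-\bar K_t}]+[0\ \ I]^\top G_t^{-1}[0\ \ I].
\end{equation}

\begin{lemma}[Least squares]\label{lem:ls}
Let $t\le t'\le T$, $V_t\succeq I$ and $\Tr V_{t'}\le T^2$.
Then $\|(\hat\Theta_t-\Theta)V_t^{1/2}\|\le\ell$.
If also $\Lambda_t\succeq\mathsf c\sqrt TI$, $G_t\succeq\mathsf ctI$ and $\|\bar K_t\|,\|\bar K_{t'}\|\le\mathsf C$, then
\begin{equation}\label{eq:inc}
T\|\hat\Theta_{t'}-\hat\Theta_t\|^2\le\ell\big(\Tr(\Lambda_{t'}-\Lambda_t)+\sigma_t\big).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:noise}.
With $H:=V_{t'}-V_t$, we have
\[
\hat\Theta_{t'}-\hat\Theta_t=\Big(\sum_{t\le s<t'}W_sZ_s^\top-(\hat\Theta_t-\Theta)H\Big)V_{t'}^{-1},\qquad
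V_{t'}^{-1}(H+HV_t^{-1}H)V_{t'}^{-1}=V_t^{-1}-V_{t'}^{-1}.
\]
Hence $\|\hat\Theta_{t'}-\hat\Theta_t\|^2\le\ell(\|V_t^{-1}-V_{t'}^{-1}\|+\|V_{t'}^{-1}\|^2)$.
By~\eqref{eq:Vinv}, $T$ times this is at most $\ell(\Tr(\Lambda_{t'}-\Lambda_t)+\|\Delta\|+\sigma_t)$.
Keeping only the first $t$ residuals in $\Lambda_{t'}$ gives $\Lambda_{t'}\succeq\Lambda_t+\Delta G_t\Delta^\top/T$.
Therefore $\|\Delta\|^2\le\mathsf C\sigma_t\Tr(\Lambda_{t'}-\Lambda_t)$, and~\eqref{eq:inc} follows.
\end{proof}

\begin{lemma}[End of the horizon]\label{lem:end}
Let $T_1:=T-\lceil\log^2T\rceil$.
\pitem{(a)} If $\Reg_T=O(\sqrt T)$, there is $T_2\in[T_1-T^{1/4},T_1]$ with $\EE\cR_{T_2}\le\Reg_T+o(1)$ and $\EE\|X_{T_2}\|^2=O(T^{1/4})$.
\pitem{(b)} Suppose that under $\pi^\iota$ the safeguard is w.o.p.\ inactive before $T_1$, that $X_{T_1}\prec1$, and that $\hat\Theta_{T_1}-\Theta\prec\eps$.
Then $\Reg_T=\EE\cR_{T_1}+o(1)$.
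\end{lemma}
\begin{proof}
Let $P_j\preceq P$ be the Riccati iterates started at zero, with $S_j:=R+B^\top P_jB$ and gains $K^{(j)}:=-S_j^{-1}B^\top P_jA$.
For a controller of finite expected cost, completing squares gives
\begin{equation}\label{eq:fin}
\Reg_T=\EE\sum_{t<T}(U_t-K^{(j)}X_t)^\top S_j(U_t-K^{(j)}X_t),\qquad j=T-1-t.
\end{equation}
If $P_j\succeq\gamma P$ with $\gamma\in[0,1]$, then $P_{j+1}\succeq\gamma P+(1-\gamma)Q$.
Thus $P_j\to P$ geometrically, uniformly over the support.
In both parts the expected cost is polynomially bounded, so the first $T_1$ terms of~\eqref{eq:fin} sum to $\EE\cR_{T_1}+o(1)$.

For (a), let $X_t^\star$ be the state under $K^\star$ with the same noise.
Stability of $L$ gives $\sum_{t\le T_1}\EE\|X_t-X_t^\star\|^2\le\mathsf C\,\EE\cR_{T_1}=O(\sqrt T)$.
Choose $T_2$ to minimize the summand over the stated interval.

For (b), put $L_j:=A+BK^{(j)}$.
Since $P_{j+1}\succeq Q+L_j^\top P_jL_j$, all products of consecutive $L_j$ are uniformly bounded.
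Differentiating the Riccati recursion in $\Theta$ gives $dP_{j+1}=L_j^\top dP_jL_j+O(\|d\Theta\|)$, so $K^{(j)}$ is locally Lipschitz with constant $O(j)$.
The last $\lceil\log^2T\rceil$ gains therefore have errors $\Op(\eps)$, the states remain $\prec1$, and the remaining terms of~\eqref{eq:fin} are $\prec\eps^2$.
The safeguard bounds all moments polynomially, so their expected sum is $o(1)$.
\end{proof}

Since $\sqrt T-\sqrt{T_i}\to0$ for $i=1,2$, the later appendices work with $\EE\cR_{T_i}$ and rename $T_i$ as $T$.

\section{Proofs of Section~\ref{sec:emp}}\label{app:emp}

\runin{Proof of Proposition~\ref{prop:post}}
We first describe the posterior, and then expand each quantity in $\eps$.
On a regular event,~\eqref{eq:gap} and~\eqref{eq:Y} give $\bar K_t-K^\star\prec\eps$ and $\Lambda_t\prec\sqrt T$.
Lemma~\ref{lem:gram} with $K=\bar K_t$ gives $G_t/t=\Sigma+\Op(\eps)$.
Then~\eqref{eq:Vinv} and Lemma~\ref{lem:ls} give $\hat\Theta_t-\Theta\prec\eps$.
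In the rest of this proof, $P,S,\Sigma,L,b$ and the other functions of the plant are evaluated at $\hat\Theta_t$ unless stated otherwise.
Put $z:=\eps k_t$, $\lambda:=\Lambda_t/\sqrt T$ and $\lambda_0:=bS^{-1}$.
Then $z,\lambda,\lambda^{-1}\prec1$, and the definition of $\varrho_t$ gives
\begin{equation}\label{eq:small}
\|z\|+\|\lambda-\lambda_0\|\prec\eps r_t .
\end{equation}

The distributions from which the controller draws its inputs cancel in Bayes' formula.
The posterior is therefore proportional to $p$ times a Gaussian law with mean $\hat\Theta_t$ and independent rows of covariance $V_t^{-1}$.
By~\eqref{eq:Vinv}, this Gaussian law is the law of $\Theta_\eps$, where now
\[
K_x:=\hat K_t+xz,\qquad \Theta_x:=\hat\Theta_t+x\beta[I\ \ {-K_x}]+x^2\upsilon[0\ \ I].
\]
Here $\beta$ and $\upsilon$ are independent, with independent rows $\Nor(0,\lambda^{-1})$ and $\Nor(0,TG_t^{-1})$, and $K_\eps=\bar K_t$.
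By Lemma~\ref{lem:ls}, we may restrict the standardized entries of $\beta$ and $\upsilon$ to $[-\ell,\ell]$.
W.o.p.\ this changes both the posterior expectations and the Gaussian moments below by $O(T^{-10})$.
On that range, Lemma~\ref{lem:prior} shows that $w(x):=p(\Theta_x)/p(\hat\Theta_t)$ has three derivatives $\prec1$ for $|x|\le\eps$.
The posterior mean of a variable $\xi$ is $\Eg[\xi w(\eps)]/\Eg[w(\eps)]$, where $w(\eps)=1+\Op(\eps)$.
Moreover, $\Eg[\beta w'(0)]=(\nabla\log p)[I\ \ {-\hat K_t}]^\top\lambda^{-1}$, so
\begin{equation}\label{eq:shift}
\Eg\big[S^{-1}\beta^\top PL\,w'(0)\big]=a+\Op(\eps r_t).
\end{equation}

We now prove (a).
Write $g(\Theta,K)$ for the gap $C(K)-C^\star$ on the plant $\Theta$, and set
\[
f(x):=x^{-2}g(\Theta_x,K_x)+\Tr\big(S_{K_x}(\Theta_x)\lambda\big)-2m\,b(\Theta_x).
\]
The variable in (a) is $\eps^{-2}f(\eps)$.
The gap vanishes to second order at $x=0$, so $f$ is smooth and
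\[
f(\eps)w(\eps)=\varphi_0+\eps\varphi_1+\eps^2\varphi_2+\Op(\eps^3),
\]
where each $\varphi_i$ is a polynomial in $(z,\lambda,\beta,\upsilon)$ with coefficients $\prec1$.

\emph{Order zero.}
By~\eqref{eq:gap} and~\eqref{eq:dK}, $\varphi_0=|z+S^{-1}\beta^\top PL|^2+\Tr(S\lambda)-2mb$.
Since $\Eg|S^{-1}\beta^\top PL|^2=b^2\Tr((S\lambda)^{-1})$, we obtain $\eps^{-2}\Eg\varphi_0=|k_t|^2+\varrho_t$.

\emph{Order one.}
The product $fw$ is invariant under $(x,\beta,z)\mapsto-(x,\beta,z)$, so $\Eg\varphi_1$ is an odd polynomial in $z$.
We compute its linear part from $\varphi_1=\varphi_0w'(0)+f'(0)$.
By~\eqref{eq:shift}, the first summand contributes $2\ip za+\Op(\eps r_t|z|)$.
In $f'(0)$, the terms that contain $\upsilon$ are linear in $\upsilon$, and the last two summands of $f$ contribute terms linear in $\beta$.
All of these have mean zero.
For the gap at $\upsilon=0$, the derivative with respect to $z$ at zero, in the direction $z$, has two parts.
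The part through $K_x$ is exactly $2x^2\Tr(z^\top\beta^\top PL\Sigma)$, because $\nabla C=2E_K\Sigma_K$ and the closed loop does not depend on $x$.
It has no term of order $x^3$.
The part through $\Theta_x$, which moves by $[0\ \ {-x^2\beta z}]$, is $2x^3\ip{S^{-1}\beta^\top PL}{\cD[\beta z]}+O(x^4)$ by~\eqref{eq:gap} and~\eqref{eq:dK}.
With~\eqref{eq:kaN} and~\eqref{eq:small}, this gives
\[
\eps^{-1}\Eg\varphi_1=2\ip{k_t}{a+N}+\Op\big(r_t|z|+\eps^{-1}|z|^3\big)=2\ip{k_t}{a+N}+\Op(\eps r_t^2).
\]

\emph{Order two.}
By~\eqref{eq:small}, replacing $(z,\lambda)$ by $(0,\lambda_0)$ changes $\Eg\varphi_2$ by $\Op(\eps r_t)$.
The only term of $\varphi_2$ that is nonlinear in $\upsilon$ is $|\cD[\upsilon]|^2$, whose mean is $\sigma_t\kappa+\Op(\eps)$.
For $(z,\lambda,\upsilon)=(0,\lambda_0,0)$, the function $f$ is $f_*$ of~\eqref{eq:chi}.
Hence $\Eg\varphi_2=\chi+\sigma_t\kappa+\Op(\eps r_t)$.
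Adding the three orders and dividing by $\Eg w(\eps)$ proves (a).

Next we prove (b).
For the fixed gain $\bar K_t$, the matrices $A_{\bar K_t}$, $P_{\bar K_t}$ and $\Sigma_{\bar K_t}$ on $\Theta_\eps$ do not depend on $\beta$, and the slope is affine in $\beta$.
Therefore
\[
\Gamma_t=Sk_t\Sigma+\eps^{-1}\beta^\top\Pi+(\text{a term linear in }\upsilon)+\Op(\eps r_t),
\]
where $\Pi=PL\Sigma+\Op(\eps)$ is determined by the data.
The posterior means of $\upsilon$ and $\beta$ are $\Op(\eps)$ and $\eps\,\Eg[\beta w'(0)]+\Op(\eps^2)$.
Now~\eqref{eq:shift} gives the first claim.
For the second, expand $\ip N{K_x-K^\star}\,w(x)$, with $N$, $K^\star$ and the inner product evaluated at $\Theta_x$, as $x\psi_1+x^2\psi_2+\Op(|x|^3)$.
We have $\Eg\psi_1=\ip Nz$, and $\psi_2$ is affine in $\upsilon$.
Define $\chi_1$ as the value of $\Eg\psi_2$ at $(z,\lambda)=(0,\lambda_0)$.
This value does not depend on $t$ or $T$, and~\eqref{eq:small} gives the claim.

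Finally we prove (c).
By~\eqref{eq:gap},
\[
\sqrt T D_{\bar K_t}=\sum_{i\ge0}(L^\top)^i\zeta^\top S\zeta L^i+\Op(\eps),\qquad \zeta:=z+S^{-1}\beta^\top PL .
\]
Let $D_0$ be the Gaussian mean of this sum at $(z,\lambda)=(0,\lambda_0)$.
The sum does not depend on $\upsilon$.
By~\eqref{eq:lyap}, $M_t/\sqrt T$ is, up to $\Op(\eps)$, a function of the data and $\upsilon$ alone, and it is $\prec1$ by~\eqref{eq:noise}.
Independence of $\beta$ and $\upsilon$, together with $w(\eps)=1+\Op(\eps)$ and~\eqref{eq:small}, proves (c).\hfill$\square$

\runin{Proof of Proposition~\ref{prop:block}}
On the stated event, $\|\bar K_{t'}-K^\star\|^2\le\mathsf CT^{-0.49}$ and $\|\Lambda_{t'}\|\le\mathsf CT^{0.51}$.
Lemma~\ref{lem:gram} with $K=\bar K_{t'}$ and~\eqref{eq:pyth} give $\cR_t\le\cR_{t'}\le\mathsf CT^{0.51}$.
Lemma~\ref{lem:gram} with $K=K^\star$ then shows that $G_t/t$ and $(G_{t'}-G_t)/(t'-t)$ both equal $\Sigma+\Op(T^{-0.245})$.
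By~\eqref{eq:pyth}, also $\bar K_t-K^\star\prec T^{-0.245}$.

Let $\tilde K$ and $\tilde\Lambda\succeq0$ be the empirical gain and the excitation of the block alone, and put $H:=G_{t'}-G_t$.
The normal equations give $(\tilde K-\bar K_{t'})H=(\bar K_{t'}-\bar K_t)G_t$.
Splitting the residuals at time $t$ therefore yields
\[
\Lambda_{t'}-\Lambda_t=\tilde\Lambda+\tfrac1T\Delta(G_t+G_tH^{-1}G_t)\Delta^\top
=\tilde\Lambda+\tfrac1d\Delta\Sigma\Delta^\top+\Op(T^{-0.245}|\Delta|^2).
\]
Taylor expansion at $\bar K_{t'}$, with the Hessian at $K^\star$ given by~\eqref{eq:gap}, yields
\[
T\big(C(\bar K_{t'})-C(\bar K_t)\big)=2\Tr(\Delta^\top\Gamma_{t'})-|\Delta|^2+\Op(T^{-0.245}|\Delta|^2).
\]
Since $S_K$ is stationary at $K^\star$, we also have $\Tr((S_{\bar K_{t'}}-S_{\bar K_t})\Lambda_{t'})\prec T^{-0.235}|\Delta|$.
Hence
\[
Y_{t'}-Y_t=\Tr(S_{\bar K_t}\tilde\Lambda)+\tfrac{1-d}d|\Delta|^2+2\Tr(\Delta^\top\Gamma_{t'})+O\big(T^{-1/5}(1+|\Delta|^2)\big).
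\]
The first term is nonnegative, and it vanishes if the block uses one gain and no probing.
The other terms of~\eqref{eq:block} follow from~\eqref{eq:Phi} and $h_{t'}-h_t=\ip N\Delta$.\hfill$\square$

\section{The lower bound and Corollary~\ref{cor}}\label{app:low}

An arbitrary controller may produce data that are not regular, and we first show that such data are expensive.
In this appendix $\sigma_t$ is bounded, and $o(1)$ denotes a deterministic null sequence.
By~\eqref{eq:gap}, $|h_t+\chi_1|\le\mathsf C\sqrt{Y_t}$.
Hence $F_t$ has polynomially bounded moments, and w.o.p.
\begin{equation}\label{eq:rough}
\Phi_t=Y_t+O(\sqrt{Y_t})+O(\sqrt T).
\end{equation}

\begin{lemma}[Regular or expensive]\label{lem:dich}
The event $\cB_t:=\{\PP(Y_t\le\sqrt T\log T\mid\cI_t)\ge\frac12\}$ is regular.
W.o.p., $\bar F_t\ge\frac13\sqrt T\log T$ on its complement.
\end{lemma}
\begin{proof}
The second claim follows from~\eqref{eq:rough} and $Y_t\ge0$.
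For the first, fix the data, and let $u$ be a unit eigenvector of $\Lambda_t$ for its least eigenvalue $\lambda_1$.
Let $\mathcal A$ be the set of plants $\Theta$ in the support with $Y_t\le\sqrt T\log T$ such that $p\ge p(\Theta)/2$ within distance $T^{-1/8}$ of $\Theta$.
On $\mathcal A$ we have $\|\bar K_t-K^\star\|\le\mathsf C\eps\sqrt{\log T}$.
Therefore $\|E_{\bar K_t}\|\le\mathsf C\eps\sqrt{\log T}$, and $\|P_{\bar K_t}A_{\bar K_t}\|\ge\mathsf c$ because $b$ is bounded below.

Use $(B,A_{\bar K_t})$ as coordinates for the plant, and fix $A_{\bar K_t}$, which also fixes $P_{\bar K_t}$.
Let $u'$ be a leading left singular vector of $P_{\bar K_t}A_{\bar K_t}$, and consider the lines $x\mapsto B+xu'u^\top$.
The slope is affine along such a line, with a derivative of norm $\|P_{\bar K_t}A_{\bar K_t}\|$.
Thus each line meets $\mathcal A$ in a set of length at most $\mathsf C\eps\sqrt{\log T}$.

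The log-likelihood along the line is quadratic with second derivative $-\lambda_1$.
On one side of any point, the likelihood therefore stays above $e^{-1/2}$ times its value at that point over a distance $\lambda_1^{-1/2}$.
At points of $\mathcal A$, the conditional posterior density on the line is consequently at most $\mathsf C(\sqrt{\lambda_1}+T^{1/8})$.
Hence
\[
\PP(\Theta\in\mathcal A\mid\cI_t)\le\mathsf C\eps\sqrt{\log T}\,\big(\sqrt{\lambda_1}+T^{1/8}\big).
\]
By Lemma~\ref{lem:prior}, the left side is w.o.p.\ at least $\frac14$ on $\cB_t$.
This gives $\lambda_1\ge\mathsf c\sqrt T/\log T$.

On $\cB_t\cap\{Y_t\le\sqrt T\log T\}$, Lemmas~\ref{lem:gram} and~\ref{lem:ls} now give, w.o.p.,
\[
\Lambda_t\prec\sqrt T,\qquad \Tr V_t\le T^2,\qquad V_t^{-1}\prec\eps^2,\qquad \bar K_t-\hat K_t\prec\eps .
\]
These statements concern the data only, so their failure probabilities on all of $\cB_t$ are at most twice as large.
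Lemma~\ref{lem:ls} then gives $\hat\Theta_t-\Theta\prec\eps$ on $\cB_t$.
Thus $\bar K_t-K^\star\prec\eps$ and $Y_t\prec\sqrt T$ on $\cB_t$.
\end{proof}

Lemma~\ref{lem:dich} and~\eqref{eq:square} imply that $\bar F_t\ge-o(1)$ w.o.p., and that
\begin{equation}\label{eq:bad}
\PP(\cB_t^{\mathrm c})\le(1+\EE F_t)/\sqrt T .
\end{equation}
We write $\bar\kappa:=\EE[\kappa-|N|^2]$.

\begin{lemma}[Backward recursion]\label{lem:back}
If $\sigma$ is bounded and $d$ has a limit in $(0,1)$, then
\[
\EE F_t+d\bar\kappa\le\frac{1+o(1)}{1-d}\,\EE F_{t'}+o(1).
\]
\end{lemma}
\begin{proof}
We show that, w.o.p.,
\begin{equation}\label{eq:back}
\EE\big[F_t+d(\kappa-|N|^2)\mid\cI_{t'}\big]\le\frac{\bar F_{t'}}{1-d}+o(1)\,(1+|\bar F_{t'}|).
\end{equation}
On $\cB_{t'}$ we have $F_{t'}=\Phi_{t'}$ w.o.p., and always $F_t\le\Phi_t$.
Condition~\eqref{eq:block} on $\cI_{t'}$, which determines $\Delta$, and use Proposition~\ref{prop:post}(b).
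With $y:=y_{t'}$ and the functions of the plant evaluated at $\hat\Theta_{t'}$, we obtain
\[
\bar F_{t'}-\EE[F_t\mid\cI_{t'}]\ge\tfrac{1-d}d|\Delta|^2+2\ip\Delta{y-(1-d)N}-2d\ip Ny-d^2|N|^2+d\kappa
\]
up to $\Op(T^{-1/5}(1+|\Delta|^2+|y|^2+\varrho_{t'}))$.
The minimum of the right side over $\Delta$ is
\[
-\tfrac d{1-d}|y|^2+d(\kappa-|N|^2).
\]
The error in $|\Delta|^2$ is absorbed into the positive coefficient $\frac{1-d}d$ before minimizing.
Together with~\eqref{eq:square}, this gives~\eqref{eq:back} on $\cB_{t'}$.

Off $\cB_{t'}$ we argue pathwise.
Suppose that $F_{t'}<T^{0.51}$, so that~\eqref{eq:block} applies by~\eqref{eq:rough}.
By~\eqref{eq:gap}, $|\Tr(\Delta^\top\Gamma_{t'})|\le(1+o(1))|\Delta|\sqrt{Y_{t'}}$.
Minimizing~\eqref{eq:block} over $\Delta$ and using~\eqref{eq:rough} gives
\[
F_t\le\frac{1+o(1)}{1-d}F_{t'}+\mathsf C\sqrt T .
\]
This inequality is trivial if $F_{t'}=T^{0.51}$.
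Since $\bar F_{t'}\ge\frac13\sqrt T\log T$ off $\cB_{t'}$, conditioning gives~\eqref{eq:back} there as well.
Taking expectations proves the lemma.
\end{proof}

\runin{Proof of the lower bound}
It suffices to consider controllers with $\Reg_T=O(\sqrt T)$.
By Lemma~\ref{lem:end}(a), we may bound $\EE\cR_T$ from below under the conditions $\EE\cR_T=O(\sqrt T)$ and $\EE\|X_T\|^2=O(T^{1/4})$.
Put
\[
\gamma_T:=2mb\sqrt T+\chi+\kappa-|a+N|^2,\qquad\text{so that}\qquad \Phi_T=Y_T-\gamma_T .
\]
We claim that
\begin{equation}\label{eq:term}
\EE\cR_T\ge\EE\gamma_T+(1-o(1))\,\EE F_T-o(1).
\end{equation}
First, $\cR_T\ge F_T+\gamma_T-T^{0.03}$ w.o.p.
This is clear if $\cR_T>2T^{0.51}$.
Otherwise Lemma~\ref{lem:gram} and~\eqref{eq:pyth} give $D_{\bar K_T}\prec T^{-0.49}$ and $M_T-X_TX_T^\top\prec T^{0.51}$, and Proposition~\ref{prop:split} applies.
We use this bound off $\cB_T$, where by~\eqref{eq:bad} its error contributes $o(1)(1+\EE F_T)$.

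On $\cB_T$ we use Proposition~\ref{prop:split} directly.
There $D_{\bar K_T}\prec T^{-1/2}$, so the term with $X_T$ has expectation $o(1)$.
By Proposition~\ref{prop:post}(c) and~\eqref{eq:square}, we may replace $\Tr(D_{\bar K_T}M_T)$ by $\Tr(D_0M_T)/\sqrt T$ at the cost $o(1)(1+\EE F_T)$.
Given $\Theta$, the process $M_t$ is a martingale, and $\EE\|M_T\|^2\le\mathsf C(T+\EE\Tr V_T)=O(T)$.
Thus $\Tr(D_0M_T)/\sqrt T$ has mean zero and bounded variance.
Its expectation over $\cB_T$ is then $O(\PP(\cB_T^{\mathrm c})^{1/2})$, and~\eqref{eq:bad} proves~\eqref{eq:term}.

Now fix $d_0\in(0,1)$ and an integer $j$, and apply Lemma~\ref{lem:back} between the times $\lceil T/(1+id_0)\rceil$, $0\le i\le j$.
Since $\EE F_t\ge-o(1)$ at the earliest of them,
\[
\liminf_{T\to\infty}\EE F_T\ge\bar\kappa\,d_0\sum_{i=1}^j(1-d_0)^i .
\]
Letting $j\to\infty$ and then $d_0\to0$ gives $\liminf\EE F_T\ge\bar\kappa$.
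By~\eqref{eq:term}, $\EE\cR_T\ge\EE\gamma_T+\bar\kappa-o(1)$, which is the right side of~\eqref{eq:main}.\hfill$\square$

\runin{Proof of Corollary~\ref{cor}}
By Theorem~\ref{thm}(a) and~\eqref{eq:term}, $\EE F_T=O(1)$.
A fixed number of applications of Lemma~\ref{lem:back} gives $\EE F_t=O(1)$ at the stated time.
By~\eqref{eq:bad}, $\PP(\cB_t)\to1$, so $\hat\Theta_t-\Theta\to0$ in probability.
By~\eqref{eq:square}, $|y_t|^2+\varrho_t$ is bounded in probability, and so is $a(\hat\Theta_t)$ by Lemma~\ref{lem:prior}.
The claims follow from the definitions of $y_t$ and $\varrho_t$.
Renaming the horizon changes $\hat\Lambda_t$ by $o(1)$ only.\hfill$\square$

\section{The regret of Algorithm~\ref{alg}}\label{app:up}

We first show that the algorithm keeps the empirical policy near its target, and then compute $\EE F_T$.

\begin{lemma}[Tracking]\label{lem:track}
W.o.p.\ Algorithm~\ref{alg} is well defined and does not trigger the safeguard.
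All its states are $\prec1$, and at every grid time
\[
\hat\Theta_t-\Theta\prec\eps,\qquad k_t\prec\sigma_t,\qquad \Lambda_t-\hat\Lambda_t\prec T^{1/5}.
\]
\end{lemma}
\begin{proof}
All bounds below hold w.o.p.
In a stage with $j$ samples and probing $\Omega_s\sim\Nor(0,\Psi)$, as long as $\|X_s\|\le\ell$, the noise bounds of Appendix~\ref{app:pre} give
\begin{equation}\label{eq:probe}
\Big\|\sum\Omega_s\Omega_s^\top-j\Psi\Big\|\le\ell\sqrt j\,\|\Psi\|,\qquad \Big\|\sum\Omega_sX_s^\top\Big\|\le\ell\sqrt{j\|\Psi\|}.
\end{equation}
The bound $\|X_s\|\le\ell$ holds in the first stage.
It persists as long as the later gains are near-optimal and the probing covariances are bounded, which we verify stage by stage.
For a gain $K$, put
\[
\Lambda_t(K):=\sum_{s<t}(U_s-KX_s)(U_s-KX_s)^\top,\qquad \Xi_t(K):=\sum_{s<t}(U_s-KX_s)X_s^\top .
\]
Then
\begin{equation}\label{eq:centre}
\bar K_t=K+\Xi_t(K)G_t^{-1},\qquad\Lambda_t=\Lambda_t(K)-\Xi_t(K)G_t^{-1}\Xi_t(K)^\top .
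\end{equation}
While $\Tr V_t\le\ell t$, equations~\eqref{eq:lyap} and~\eqref{eq:noise} give $G_t\succeq\frac t2I$ for $t\ge t_1$.

\emph{First stage.}
By~\eqref{eq:probe} and~\eqref{eq:centre} with $K=K_0$, we have $V_{t_1}\succeq\mathsf ct_1I$.
Hence $\|\hat\Theta_{t_1}-\Theta\|\le\ell T^{-1/6}$ and $\|\hat\Lambda_{t_1}-\Lambda^\star\|\le\ell T^{1/3}$.

\emph{Second stage.}
For every $K$ with $\|K-K^\star\|\le\ell T^{-1/6}$, the bounds~\eqref{eq:probe} give
\[
\Lambda_{t_2}(K)=(1-T^{-1/10})\Lambda^\star+O(\ell T^{1/3}),\qquad \|\Xi_{t_2}(K)\|\le\ell T^{13/30}.
\]
By~\eqref{eq:centre}, $\Lambda_{t_2}$ satisfies the first estimate too.
Thus $V_t\succeq\mathsf c\sqrt TI$ and $\|\hat\Theta_t-\Theta\|\le\ell\eps$ from time $t_2$ on.

\emph{Third stage.}
The matrix $(t_3-t_2)\Psi=T^{-1/10}\Lambda^\star+O(\ell T^{1/3})$ is positive definite and of order $T^{2/5}$.
By~\eqref{eq:probe}, $\Lambda_{t_3}(\hat K_{t_2})=\hat\Lambda_{t_2}+O(\ell)$ and $\|\Xi_{t_3}(\hat K_{t_2})\|\le\ell T^{13/30}$.
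Hence~\eqref{eq:centre} gives
\begin{equation}\label{eq:t3}
\Lambda_{t_3}=\hat\Lambda_{t_2}+O(\ell T^{1/15}),\qquad \sqrt T\|\bar K_{t_3}-\hat K_{t_2}\|\le\ell T^{2/15}.
\end{equation}
By~\eqref{eq:inc}, $\sqrt T\|\hat\Theta_{t_3}-\hat\Theta_{t_2}\|\le\ell T^{1/5}$.
Therefore $\|k_{t_3}\|\le\ell\sigma_{t_3}$.

\emph{Steering.}
Suppose that $\|k_s\|\le T^{1/100}\sigma_s$ at all grid times $s\le t$.
Since $\sigma/(1+d)\le\ell$, all steering gains up to time $t'$ are within $\ell\eps$ of $K^\star$, and so $\cR_{t'}\le\ell\sqrt T$.
Lemma~\ref{lem:gram} with $K=K^\star$ gives
\[
\big\|G_tG_{t'}^{-1}-\tfrac t{t'}I\big\|\le\ell T^{-3/20}\le\ell\sigma^{-1/2}.
\]
The gain on the block is constant, so
\begin{equation}\label{eq:Delta}
\Delta=-\tfrac\sigma{1+d}\,v\,(I-G_tG_{t'}^{-1}),\qquad\text{where}\quad 1-\tfrac t{t'}=\tfrac d\sigma .
\end{equation}
Moreover, $\Lambda_{t'}\preceq\Lambda_{t'}(\bar K_t)$ gives $\Tr(\Lambda_{t'}-\Lambda_t)\le\ell\|v\|^2/\sigma$.
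Then~\eqref{eq:inc} gives $\sqrt T\|\hat K_{t'}-\hat K_t\|\le\ell(\sigma^{-1/2}\|v\|+\sigma^{1/2})$.
We have $k_{t'}=k_t+\Delta-\sqrt T(\hat K_{t'}-\hat K_t)$ and $\|v-k_t\|\le\|a(\hat\Theta_t)\|+\mathsf C\sigma$.
Combining these bounds, we obtain
\[
\frac{\|k_{t'}\|}{\sigma'}\le\frac{\ell}{\sqrt\sigma}\,\frac{\|k_t\|}{\sigma}+\ell\big(1+\|a(\hat\Theta_t)\|\big)
\]
with one fixed power $\ell$.
The factor $\ell/\sqrt\sigma$ exceeds one on only $O(\nu\log\ell)$ blocks.
Every product of these factors is therefore at most $\exp(O((\log\log T)^3))$.
There are $O(\nu\log T)$ blocks, and $a(\hat\Theta_t)\prec1$ by Lemma~\ref{lem:prior}.
Hence $k_{t'}\prec\sigma'$, which closes the induction.

Summing the increments gives $\Lambda_t-\Lambda_{t_3}\prec T^{1/5}$.
By~\eqref{eq:inc} from time $t_2$, also $\hat\Lambda_t-\hat\Lambda_{t_2}\prec T^{1/5}$.
With~\eqref{eq:t3}, this proves the last claim.
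\end{proof}

\runin{The forward recursion}
Consider the grid times with $\sigma\le\exp(\sqrt{\log T})$, for which $\sigma\prec1$ and $1/d\prec1$.
By Lemma~\ref{lem:track}, the whole sample space is regular at these times, with $k_t,v,\Delta\prec1$, $\Gamma_t\prec T^{1/4}$ and $\varrho_t\prec T^{-1/10}$.
The sharper bound of Lemma~\ref{lem:gram} gives
\[
G_tG_{t'}^{-1}=\tfrac t{t'}\Sigma_{\bar K_t}\Sigma_{\bar K_{t'}}^{-1}+\Op(T^{-1/2})=\tfrac t{t'}I+\Op(T^{-1/2}).
\]
By~\eqref{eq:Delta}, $\Delta=\Delta_0+\Op(T^{-1/2})$, where $\Delta_0:=-\frac d{1+d}v$ is determined by $\cI_t$.

Equality holds in~\eqref{eq:block}.
We insert $\Gamma_{t'}=\Gamma_t+S\Delta\Sigma+\Op(\eps)$ and $h_{t'}=h_t+\ip N\Delta$, and we replace $\Delta$ by $\Delta_0$ at the cost $\Op(\eps)$.
We then condition on $\cI_t$ and use Proposition~\ref{prop:post}(b).
With $y:=y_t$ and $v^\star:=y-(1+d)N$, this gives, up to $\Op(T^{-1/5})$,
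\begin{align*}
\EE[F_{t'}\mid\cI_t]-\bar F_t&=\tfrac{1+d}d|\Delta_0|^2+2\ip{\Delta_0}{v^\star}-2d\ip Ny+d^2|N|^2+d\kappa\\
&=\tfrac d{1+d}\big(|v-v^\star|^2-|y|^2\big)+d(\kappa-|N|^2).
\end{align*}
Here $v^\star-v=(1-\iota)(a+(\sigma'-1)N)$, and $|y|^2=\bar F_t+\Op(T^{-1/10})$ by~\eqref{eq:square}.
With $\phi(s):=(1-\iota)\,\EE|a+(s-1)N|^2$, we conclude that, uniformly over these blocks,
\begin{equation}\label{eq:fwd}
\EE F_{t'}=\frac{\EE F_t}{1+d}+d\bar\kappa+\frac d{1+d}\,\phi(\sigma')+O(T^{-1/11}).
\end{equation}

\runin{Proof of the upper bounds in Theorem~\ref{thm}}
List the values of $\sigma$ at these grid times as $1=s_0<\dots<s_j$.
Put $d_i:=s_{i+1}-s_i$ and $w_i:=\prod_{i'<i}(1+d_{i'})^{-1}$.
The initial term of the recursion~\eqref{eq:fwd} is at most $w_jT^{0.51}$ in absolute value.
At least $\frac\nu3\sqrt{\log T}$ of the factors $1+d_i$ exceed $\exp(\frac13\sqrt{\log T})$, so $w_j\le T^{-\nu/9}$.
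Unrolling~\eqref{eq:fwd} therefore gives
\[
\EE F_T=\sum_{i<j}w_id_i\Big(\bar\kappa+\frac{\phi(s_i)}{1+d_i}\Big)+o(1).
\]
Since $d_i/s_i\to0$ uniformly, $w_i-e^{1-s_i}\to0$ uniformly for bounded $s_i$.
For $s_i\ge5$ we have $1+d_i\ge(s_{i+1}/s_i)^4$, so $w_i\le\mathsf Cs_i^{-4}$.
As $\phi$ is quadratic, dominated convergence yields
\[
\EE F_T\to\int_1^\infty e^{1-s}\big(\bar\kappa+\phi(s)\big)\,ds=\bar\kappa+(1-\iota)\,\EE\big[|a+N|^2+|N|^2\big].
\]
Finally, $X_T\prec1$ and $r_T\prec1$, the safeguard bounds all moments polynomially, and $\EE\Tr(D_0M_T)=0$.
Propositions~\ref{prop:split} and~\ref{prop:post}(c) thus give $\EE\cR_T=\EE\gamma_T+\EE F_T+o(1)$.
By Lemma~\ref{lem:end}(b), the regret of $\pi^\iota$ is
\[
2m\,\EE[b]\sqrt T+\EE[\chi+2\kappa]-\iota\,\EE\big[|a+N|^2+|N|^2\big]+o(1).
\]
For $\iota=1$ this matches the lower bound of Appendix~\ref{app:low}, which proves (a) and (b).
The case $\iota=0$ proves (c).\hfill$\square$

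\end{document}
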